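# Removing Terminals from FC-Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** FC-Datalog is a recursive query language on strings that captures P without using negation. This depends on its terminal symbols, as a program without terminals can only define a language that is closed under morphisms. We ask whether this is the only loss: does terminal-free FC-Datalog capture the morphism-closed languages in P?

We answer this question for every fixed finite alphabet. Over one letter, it does. Over two letters, it does if and only if E = NE. Over three or more letters, it does if and only if P = NP. Both equivalences remain true if we ask only for the morphism-closed languages in LOGSPACE. The positive directions rest on a way of counting without terminals, and on a combinatorial theorem about ambiguous factorizations over a fixed number of words.

## 1. Introduction

Classical Datalog has two basic limitations: its queries can be evaluated in polynomial time, and they are preserved under homomorphisms. Much work has examined how far these two properties determine the language. Here we study the corresponding question for Datalog on strings.

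### FC-Datalog

Freydenberger and Peterfreund [FP21] introduced FC-Datalog, in which word equations replace the extensional relations and variables range over the factors of the input word. They showed that it captures P. Bell, Day and Freydenberger [BDF25] developed a series of efficient fragments. These include DOLLA FC-Datalog, which processes strings deterministically one letter at a time and captures LOGSPACE.

As recalled in [BDF25], classical Datalog needs an order and negated input atoms to capture P. FC-Datalog needs no negation, because a case distinction over the terminals expresses that two strings differ (see Example 3.6 of [FP21]). The string analog of plain Datalog is therefore the fragment without terminals.

### Terminals and Morphisms

A terminal-free program, such as $\mathrm{Ans}()\leftarrow \mathfrak u\doteq yy$, defines a language that is closed under morphisms. Conversely, suppose that a program uses terminals but its language is closed under morphisms. One might try to replace each terminal by a variable and guess its value. This fails, as the guess can make the input ambiguous.

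**Example 1.1.** An *abelian square* is a word $yz$ where $y$ and $z$ contain each letter equally often. This property is preserved by morphisms. Over $\{\mathsf a,\mathsf b\}$, it is defined by $\mathrm{Ans}()\leftarrow \mathfrak u\doteq yz,\ A(y,z),\ B(y,z)$ with the rules

$$A(\varepsilon,\varepsilon);\qquad A(y\mathsf a,z\mathsf a)\leftarrow A(y,z);\qquad A(y\mathsf b,z)\leftarrow A(y,z);\qquad A(y,z\mathsf b)\leftarrow A(y,z),$$

and the same rules for $B$ with the letters exchanged. If we guess the two letters, the program wrongly accepts the word $\mathsf a$. It guesses $\mathsf a$ for both, and then $A$ and $B$ each treat the input as the letter that they skip.

### Preservation Theorems for Datalog

Feder and Vardi [FV03] showed that negated input atoms and inequalities can be removed from every Datalog query that is preserved under homomorphisms. In contrast, Dawar and Kreutzer [DK08] found a homomorphism-closed query in least fixed point logic that is not in Datalog. Rudolph and Thomazo [RT16] found one in P that is not even in order-invariant Datalog.

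These results concern arbitrary finite structures. They do not settle our question, in which both the closure and the equivalence of programs refer only to words. We are not aware of earlier work on it.

### Other Related Work

We use several ideas from elsewhere. Ho [Ho18] applied necklace splitting to show that the word problem of $\mathbb Z^k$ is multiple context-free (see also [GMS22]), and our rules for comparing letter counts adapt his approach. The translation of word equations into linear algebra over $\mathbb Q(X)$ is that of Saarela [Saa15]. The use of critical positions to limit the ways of parsing a word goes back to Schützenberger (see Chapter 8 of [Lot83]). We also use modular fingerprints as in [KR87], and the connection between Datalog and monotone circuits (see [ACY95]).

### Contributions of this Paper

Our main result is the following, where $\mathsf E=\mathsf{DTIME}(2^{O(n)})$ and $\mathsf{NE}=\mathsf{NTIME}(2^{O(n)})$.

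**Theorem 1.2.** *Fix a finite alphabet $\Sigma$. Terminal-free FC-Datalog captures the morphism-closed languages over $\Sigma$ that are in P*

1. *always, if $|\Sigma|=1$;*
2. *if and only if $\mathsf E=\mathsf{NE}$, if $|\Sigma|=2$;*
3. *if and only if $\mathsf P=\mathsf{NP}$, if $|\Sigma|\ge3$.*

*In (2) and (3), the same conditions are equivalent to terminal-free FC-Datalog defining every morphism-closed language over $\Sigma$ in LOGSPACE.*

Hence, over three letters and unless $\mathsf P=\mathsf{NP}$, some DOLLA program with a morphism-closed language has no terminal-free equivalent, even if we allow arbitrary recursion. On the other hand, exhibiting any such program would prove $\mathsf P\neq\mathsf{NP}$.

We also obtain unconditional results. Over two letters, we characterize the definable languages exactly. Over every finite alphabet, all commutative morphism-closed languages in P are definable, and so are the abelian squares.

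### Structure of this Paper

Section 2 contains definitions and the known results that we use. Section 3 shows that the complexity assumptions are necessary. Section 4 reduces the removal of terminals to the construction of certain monotone circuits. We construct these for one and two letters in Section 5, and for all alphabets in Section 6. Section 7 concludes.

## 2. Preliminaries

For a word $z=z_0\cdots z_{m-1}$, its *positions* are $0,\dots,m$, and $z[i,j)=z_i\cdots z_{j-1}$. Morphisms may erase letters unless we call them *nonerasing*. A language $L\subseteq\Sigma^*$ is *morphism-closed* if $h(L)\subseteq L$ for every morphism $h\colon\Sigma^*\to\Sigma^*$. Constants in $O$-notation may depend on $\Sigma$ and on any fixed language or program.

### FC-Datalog

A *program* is a finite set of rules $R(\vec x)\leftarrow\varphi_1,\dots,\varphi_m$. Each $\varphi_i$ is a relation atom or an equation $x\doteq\alpha$, where $\alpha$ is a word of variables and terminals. On input $w$, all variables range over the factors of $w$, and $\mathfrak u$ has the value $w$. The program *accepts* $w$ if its least fixed point contains $\mathrm{Ans}()$.

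A pattern that is written as an argument abbreviates a new variable and an equation. Otherwise unconstrained variables range over all factors. A program is *terminal-free* if it contains no terminal, and a language is *definable* if it is the language of such a program.

A terminal-free program can be evaluated on an element $g$ of any monoid $M$. Its variables then range over the $v$ with $g\in MvM$, and equations are read in $M$.

**Lemma 2.1.** *If a terminal-free program accepts $g\in M$ and $h\colon M\to M'$ is a monoid morphism, then it accepts $h(g)$.*

*Proof.* The morphism maps factors of $g$ to factors of $h(g)$ and preserves equations. It therefore maps derivations to derivations. ∎

Thus, every definable language is morphism-closed, and it is in P by [FP21].

### Known Results

- **(K1)** $\mathsf E=\mathsf{NE}$ if and only if every unary language in NP is in P [Boo74].
- **(K2)** Every relation on $\{0,\dots,m\}$ that is decidable in time polynomial in $m$ is defined by a Datalog program, independent of $m$, over the relations Zero, Succ and Max [Pap85, DEGV01]. No negation is needed, since inequality and the complements of these relations are definable from the transitive closure of Succ.
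- **(K3)** If each of $t$ designated letters occurs an even number of times in a word, then at most $t$ cuts suffice to divide the word into two groups of pieces that contain each designated letter equally often [GW85, AW86].
- **(K4)** For $\ell\in\mathbb Z^k$ and $N\ge1$, there is an $\ell'\in\mathbb Z^k$ with $\|\ell'\|_\infty\le2^{4k^3}(N+1)^{k(k+2)}$ such that $\ell\cdot\gamma$ and $\ell'\cdot\gamma$ have the same sign for all $\gamma\in\mathbb Z^k$ with $\|\gamma\|_1\le N$ [FT87]. We call $\ell'$ an *$N$-surrogate* of $\ell$.
- **(K5)** Two words that satisfy a nontrivial relation are powers of one word. The rotations of a primitive word are distinct. A word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$. See [Lot83].
- **(K6)** Call $\delta>0$ a *local period* of $z$ at position $\theta$ if $z_x=z_{x+\delta}$ whenever $\theta-\delta\le x<\theta$ and both letters exist. If $z\ne\varepsilon$ has least period $\pi$, then there is a position $\theta<\pi$ at which no $\delta<\pi$ is a local period. This is the critical factorization theorem in the form of [CP91].

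## 3. Limits of Terminal-Free FC-Datalog

We begin with the necessity of the assumptions in Theorem 1.2.

**Theorem 3.1.** *Suppose that every morphism-closed language over $\Sigma$ in LOGSPACE is definable. If $|\Sigma|=2$, then $\mathsf E=\mathsf{NE}$. If $|\Sigma|\ge3$, then $\mathsf P=\mathsf{NP}$.*

The two cases are Lemma 3.3 and Lemma 3.4. Both store an NP witness in the order of the letters $\mathsf a$ and $\mathsf b$, and then evaluate the program in a monoid where these letters commute.

For a bit string $y$ and words $s,t$, obtain $\langle y\rangle(s,t)$ by replacing each $0$ with $st$ and each $1$ with $ts$. If $st\ne ts$, then $y$ can be read off this word in logarithmic space. For $y\in\{0,1\}^d$, let $\beta_y=\langle y\rangle(\mathsf a,\mathsf b)\,\mathsf a^d\mathsf b^{2d}$. This word has $2d$ letters $\mathsf a$ and $3d$ letters $\mathsf b$. For $Y\subseteq\{0,1\}^d$, define

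$$K(d,Y)=\{h(\beta_y)\mid y\in Y,\ h\text{ a morphism}\}\ \cup\ \{z^{dm}\mid z\in\Sigma^*,\ 2\le m\le2^d\}.$$

**Lemma 3.2.** *The language $K(d,Y)$ has the following properties.*

1. *It is morphism-closed, and in each of its words every letter count is divisible by $d$.*
2. *If $q>2^d$, then $\mathsf a^{dq}\notin K(d,\emptyset)$ whenever $q$ is prime.*
3. *If membership in $Y$ can be tested in space $O(\log d)$, then $v\in K(d,Y)$ can be tested in space $O(\log(d+|v|))$.*

*Proof.* Properties (1) and (2) follow from the definition. For (3), let $v\neq\varepsilon$. Membership in the second set is a periodicity test. For the first set, try all factors $s,t$ of $v$ as images of $\mathsf a,\mathsf b$.

If $st\ne ts$, there is at most one candidate $y$, which we test. Otherwise, $s=z^i$ and $t=z^j$, and the image of every $\beta_y$ is $z^{dm}$ with $m=2i+3j$. If this is $v$, then $m\ge2$. So either $v$ is in the second set, or $|v|>2^d$ and there is enough space to try all $y$. ∎

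Below, we use that every NP language has a logarithmic-space verifier, as the witness can include an accepting computation.

**Lemma 3.3.** *Theorem 3.1 holds for $|\Sigma|=2$.*

*Proof.* Let $A$ be a unary language in NP, with witnesses for $1^i$ of length $f(i)>i$, where $f$ is a strictly increasing polynomial. Let $p(i)$ be the $f(i)$-th prime, which is polynomial in $i$. For $p=p(i)$, let $Y_p$ consist of the bit strings of length $p^2$ that begin with a witness for $1^i$. For all other primes, let $Y_p=\emptyset$.

Define $L=\bigcup_pK(p^2,Y_p)$. A nonempty word in $K(p^2,Y_p)$ has length at least $p^2$. By Lemma 3.2, the language $L$ is therefore morphism-closed and in LOGSPACE. Let $P$ be a terminal-free program for $L$.

Fix a prime $p$, let $d=p^2$, and let $g=\mathsf a^{2d}\mathsf b^{3d}$ in the free commutative monoid. We claim that $P$ accepts $g$ if and only if $Y_p\neq\emptyset$. If $y\in Y_p$, then $\beta_y\in L$ maps to $g$, and Lemma 2.1 applies.

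Conversely, suppose $P$ accepts $g$. Choose a prime $q>2^d$ and write $q=2i+3j$ with $i,j\ge0$. The morphism $\mathsf a\mapsto\mathsf a^i$, $\mathsf b\mapsto\mathsf a^j$ sends $g$ to $\mathsf a^{dq}$. Hence, this word lies in some $K(p'^2,Y_{p'})$. Then $p'^2$ divides $p^2q$, which forces $p'=p$. Lemma 3.2(2) gives $Y_p\ne\emptyset$.

As $g$ has $O(d^2)$ factors, we can evaluate $P$ on it in polynomial time. Thus $A\in\mathsf P$, and (K1) applies. ∎

With a third letter, we can also store the instance.

**Lemma 3.4.** *Theorem 3.1 holds for $|\Sigma|\ge3$.*

*Proof.* Let $A\subseteq\{0,1\}^*$ be in NP. By padding, we need only consider instances $x$ for which $p=|x|+2$ is prime, and whose witnesses form a set $Y_x\subseteq\{0,1\}^{p^2}$ that can be tested in logarithmic space. Let

$$\kappa_x(s,t)=t\,s\,s\,\langle x\rangle(s,t)\,t.$$

This has $p$ copies of each of $s$ and $t$. Define

$$L=\{z^e\mid z\in\Sigma^*,\ e\ge2\}\ \cup\ \{\kappa_x(s,t)\mid p=|x|+2\text{ is prime},\ s\in K(p^2,Y_x),\ t\in\Sigma^*\}.$$

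This language is morphism-closed. To test whether $v\in L$, check the first set and then try all $p\le|v|$ and all factors $s,t$ of $v$. Commuting pairs only yield words from the first set. For any other pair, $x$ is determined and Lemma 3.2(3) applies. Thus $L$ is in LOGSPACE, and it has a terminal-free program $P$.

Let $M=\langle\Sigma\mid\mathsf{ab}=\mathsf{ba}\rangle$, and for an instance $x$ let $d=p^2$ and $g=\kappa_x(\mathsf a^{2d}\mathsf b^{3d},\mathsf c)\in M$. A factor of $g$ is determined by the occurrences of $\mathsf c$ that it covers, which are consecutive, and by the letter counts at its two ends. We can therefore evaluate $P$ on $g$ in polynomial time. If $y\in Y_x$, then $\kappa_x(\beta_y,\mathsf c)\in L$ maps to $g$, so $P$ accepts $g$.

Conversely, suppose $P$ accepts $g$. As in Lemma 3.3, we obtain $w=\kappa_x(\mathsf a^{dq},\mathsf c)\in L$ for a prime $q>2^d$. This word begins and ends with $\mathsf c$ and contains it exactly $p$ times. If $w=z^e$ with $e\ge2$, then $e=p$ and so $z=\mathsf c$, which is impossible.

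Hence $w=\kappa_{x'}(s,t)$ with $p'=|x'|+2$ prime and $s\in K(p'^2,Y_{x'})$. Counting the letter $\mathsf c$ gives $p=p'(|s|_{\mathsf c}+|t|_{\mathsf c})$, so $p'=p$. As $d$ divides $|s|_{\mathsf c}$, we have $|s|_{\mathsf c}=0$ and $|t|_{\mathsf c}=1$. Since $t$ is both a prefix and a suffix of $w$, we have $t=\mathsf c$. It follows that $s=\mathsf a^{dq}$ and $x'=x$. By Lemma 3.2(2), $Y_x\ne\emptyset$. Thus $A\in\mathsf P$. ∎

## 4. A Framework for Removing Terminals

We now turn to constructing terminal-free programs. In Section 4.1, we show that they can count. In Section 4.2, we use this to simulate monotone circuits, and Section 4.3 describes how we build such circuits.

Throughout, $\Gamma\subseteq\Sigma$ is nonempty and $k=|\Gamma|$. We write $u_\Gamma$ for $u$ with all letters outside $\Gamma$ deleted. The vector $\Psi(u)\in\mathbb N^\Gamma$ counts the letters of $\Gamma$ in $u$. We extend $\Psi$ to tuples by summing.

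Our programs pass *parameters* $\vec x=(x_a)_{a\in\Sigma}$ unchanged through all relations, and we omit these from the rules. We identify their values with the morphism $h(a)=x_a$. On input $u$, the intended value is the morphism $\iota_u$, which fixes the letters that occur in $u$ and erases the others.

### 4.1. Counting

Counting by reading letters is unreliable, as Example 1.1 shows. We instead represent a number by the total length of a tuple of factors.

**Lemma 4.1.** *Let $r\ge3k+5$. If a tuple $\vec y$ of at most $r+k$ words has $\Psi(\vec y)=2\gamma$ with $\gamma\in\mathbb N^\Gamma$, then its words can be cut into pieces that form two tuples of at most $r$ words, each with $\Psi$-value $\gamma$.*

*Proof.* Add an empty word if needed to make the number of words even. Put a new letter $\#$ before each word, concatenate, and apply (K3) to $\Gamma\cup\{\#\}$. Each group has at most $k+2$ pieces and at most $(r+k+1)/2$ letters $\#$. Splitting at these letters leaves at most $k+2+(r+k+1)/2\le r$ words. ∎

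Fix $r=3k+5$. We pad short tuples with $\varepsilon$. Define a relation Null by $\mathrm{Null}(\varepsilon)$ and the rules $\mathrm{Null}(yx_a)\leftarrow\mathrm{Null}(y)$ for $a\notin\Gamma$.

Say that a tuple is *assembled* from a list if its components are concatenations of items of the list, with each item used exactly once overall. We define a relation $\mathrm{Bal}(\vec y;\vec z)$ on pairs of $2r$-tuples by the following finitely many terminal-free rules.

- $\mathrm{Bal}(\vec y;\vec z)$ holds if Null holds for all components.
- $\mathrm{Bal}(\vec y;\vec z)$ holds if $\mathrm{Bal}(\vec y_1;\vec z_1)$ and $\mathrm{Bal}(\vec y_2;\vec z_2)$ hold and, for some $\Theta\subseteq\Gamma$, the tuple $\vec y$ is assembled from $\vec y_1,\vec y_2,(x_a)_{a\in\Theta}$ and $\vec z$ is assembled from $\vec z_1,\vec z_2,(x_a)_{a\in\Theta}$.

**Lemma 4.2.** *If the parameters erase all letters outside $\Gamma$, then $\mathrm{Bal}(\vec y;\vec z)$ implies that $\vec y$ and $\vec z$ contain every letter of $\Sigma$ equally often. On input $u$ with parameters $\iota_u$, it holds for all $2r$-tuples of factors with $\Psi(\vec y)=\Psi(\vec z)$.*

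*Proof.* The first claim follows by induction on derivations. For the second, we use induction on $\|\Psi(\vec y)\|_1$. If this is zero, the first rule applies. Otherwise, let $\Theta$ contain the letters with an odd count, and cut one occurrence of each out of both tuples. Each side now has at most $2r+k$ words. Halve both sides by Lemma 4.1, with $2r$ in place of $r$, and apply the induction hypothesis and the second rule. ∎

**Example 4.3.** With $\Gamma=\Sigma$ and guessed parameters, the rule $\mathrm{Ans}()\leftarrow\mathfrak u\doteq yz,\ \mathrm{Bal}(y;z)$ defines the abelian squares.

A *counter program* is a terminal-free program with parameters that may also use number variables and the atoms Zero, Succ and Max. It is evaluated on a triple $(w,h,m)$, where $h$ gives the parameters and the numbers range over $\{0,\dots,m\}$.

**Lemma 4.4.** *For every counter program $Q$, there is a terminal-free program with a relation $\mathrm{Acc}(\vec x)$ such that the following hold.*

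1. *If $h$ erases exactly the letters outside $\Gamma$ and $\mathrm{Acc}(h)$ holds on $w$, then $Q$ accepts $(w,h,m)$ for some $m\ge1$.*
2. *If $m$ is a power of two with $m^k\le|u_\Gamma|$ and $Q$ accepts $(u,\iota_u,m)$, then $\mathrm{Acc}(\iota_u)$ holds on $u$.*

*Proof.* The rules for Acc guess two further parameters, a word $f$ and an $r$-tuple $\vec e$. They require that, for some $a\in\Gamma$, the word $x_a$ is a factor of $f$ and of a component of $\vec e$. On $r$-tuples, define

$$\mathrm{Zero}(\vec\varepsilon),\qquad \mathrm{Succ}(\vec y,\vec z)\leftarrow\mathrm{Bal}(\vec y,\vec e\,;\vec z),\qquad \mathrm{Max}(\vec y)\leftarrow\mathrm{Bal}(\vec y\,;f).$$

Let Num contain the tuples on a Succ-path from Zero to Max. Replace each number variable of $Q$ by a tuple in Num. Let Acc hold if Num is nonempty and the resulting program accepts.

For (1), write $\|\vec y\|$ for the total length of $\vec y$. Both $\|\vec e\|$ and $|f|$ are positive. By Lemma 4.2, $m=|f|/\|\vec e\|$ is a positive integer, and $\vec y\mapsto\|\vec y\|/\|\vec e\|$ maps Num into $\{0,\dots,m\}$ and preserves Zero, Succ and Max. It thus turns the derivation into one of $Q$.

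For (2), the prefixes of $u$ have more than $m^k$ distinct $\Psi$-values. Two of these agree modulo $m$, so $u$ has a factor $f$ with $\Psi(f)=m\delta$ for a nonzero $\delta\in\mathbb N^\Gamma$. We claim that for each $0\le t\le m$, some $r$-tuple $\vec y_t$ of factors has $\Psi(\vec y_t)=t\delta$.

Take $\vec y_0=\vec\varepsilon$ and $\vec y_m=f$. Suppose the claim holds for the multiples of $m/2^j$, where $2^j<m$, and let $t$ be a multiple of $m/2^{j+1}$. If $2t\le m$, apply Lemma 4.1 to $\vec y_{2t}$. Otherwise, apply it to $(\vec y_{2t-m},f)$. This proves the claim.

Now choose $\vec e=\vec y_1$. By Lemma 4.2, the map $t\mapsto\vec y_t$ preserves Zero, Succ and Max. It turns a derivation of $Q$ into one of $\mathrm{Acc}(\iota_u)$. ∎

### 4.2. Decoders

We describe the possible readings of an input by a list of bits. Let $h\colon\Gamma^*\to\Sigma^*$ be nonerasing and let $w\in\Sigma^*$. The *parse graph* $G_n(h,w)$ consists of the following bits, where $\gamma\in\mathbb N^\Gamma$ and $a\in\Gamma$.

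- For $\|\gamma\|_1<n$, the bit $\mathrm{edge}(\gamma,a)$ states that $h(va)$ is a prefix of $w$ for some $v\in\Gamma^*$ with $\Psi(v)=\gamma$.
- For $\|\gamma\|_1\le n$, the bit $\mathrm{end}(\gamma)$ states that $h(v)=w$ for some $v\in\Gamma^*$ with $\Psi(v)=\gamma$.

The length of $h(v)$ depends only on $\Psi(v)$. Hence, for *every* $v$ such that $h(v)$ is a prefix of $w$, we have

$$\mathrm{edge}(\Psi(v),a)\ \Rightarrow\ h(va)\text{ is a prefix of }w,\qquad\quad \mathrm{end}(\Psi(v))\ \Rightarrow\ h(v)=w.\tag{1}$$

**Definition 4.5.** A *$\Gamma$-decoder* for $L$ is a family $(C_n)_{n\ge2}$ of monotone circuits, constructible in time polynomial in $n$, that is

- *complete*: $C_n$ accepts $G_n(\mathrm{id},v)$ for all $v\in L\cap\Gamma^*$ with $|v|\le n$; and
- *sound*: if $h$ is nonerasing and $C_n$ accepts $G_n(h,w)$, then $w\in L$.

**Proposition 4.6.** *If $L$ is morphism-closed and has a $\Gamma$-decoder for every nonempty $\Gamma\subseteq\Sigma$, then $L$ is definable.*

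*Proof.* We can assume $L\ne\emptyset$, and so $\varepsilon\in L$. For each nonempty $\Gamma$, we build a counter program that evaluates $C_n$ for $n=(m+1)^{2k}-1$. Vectors and gates are represented by tuples of numbers. By (K2), the necessary arithmetic and the description of $C_n$ are definable. The input bits are derived by

$$\begin{aligned}
&\mathrm{Pre}(0,\varepsilon);\\
&\mathrm{Pre}(\gamma+\Psi(a),yx_a)\leftarrow\mathrm{Pre}(\gamma,y)&&\text{for }a\in\Sigma;\\
&\mathrm{edge}(\gamma,a)\leftarrow\mathrm{Pre}(\gamma,y),\ \mathfrak u\doteq yx_az&&\text{for }a\in\Gamma;\\
&\mathrm{end}(\gamma)\leftarrow\mathrm{Pre}(\gamma,\mathfrak u).
\end{aligned}$$

Here the $a$ in $\mathrm{edge}(\gamma,a)$ is part of the relation name. Since the circuit is monotone, positive rules derive its true gates.

Let $\mathrm{Acc}_\Gamma$ be the relation from Lemma 4.4. For every $\Gamma$, including $\emptyset$, add the rule $\mathrm{Acc}_\Gamma(\vec x)\leftarrow\mathrm{Null}(\mathfrak u)$, using the relation Null for that $\Gamma$. The output rule is

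$$\mathrm{Ans}()\leftarrow\bigwedge_{\Gamma\subseteq\Sigma}\mathrm{Acc}_\Gamma(\vec x).$$

Suppose this accepts $w$ with parameters $h$, and let $\Gamma$ contain the letters that $h$ does not erase. If $\mathrm{Acc}_\Gamma$ was derived from Null, then $w=\varepsilon\in L$. Otherwise, Lemma 4.4(1) shows that some $C_n$ accepts $G_n(h|_{\Gamma^*},w)$. Soundness gives $w\in L$.

Conversely, let $u\in L$, choose the parameters $\iota_u$, and consider any $\Gamma$. If $u_\Gamma=\varepsilon$, the rule with Null applies. Otherwise, let $m$ be the largest power of two with $m^k\le|u_\Gamma|$. Then $|u_\Gamma|<(2m)^k\le n$, and $u_\Gamma\in L$ by closure under morphisms. The derived bits include those of $G_n(\mathrm{id},u_\Gamma)$. By completeness, monotonicity and Lemma 4.4(2), $\mathrm{Acc}_\Gamma(\iota_u)$ holds. ∎

### 4.3. Registers

A *register* is a group of gates that can store a string of bounded length. It has one gate for each pair of an index and a symbol, including a padding symbol. It is *empty* if all these gates are false, and it *holds* $s$ if exactly the gates that describe $s$ are true. Monotone circuits of polynomial size support three operations.

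- **Apply** a polynomial-time function or predicate to registers. Take a circuit for it, push all negations to the inputs, and replace a negated input by the disjunction of the other gates for the same index. Conjoin the outputs with tests that all arguments are nonempty. The result is correct if all arguments hold strings, and it is empty or false if some argument is empty.
- **Guard** a register by a gate, using conjunctions. The result is empty if the gate is false, and unchanged otherwise.
- **Merge** registers, using disjunctions. If each is empty or holds the same string $s$, then the result is empty or holds $s$, and it is empty only if all of them are.

The difficulty in designing a decoder is to avoid merging different strings.

## 5. Applying the Framework: One and Two Letters

The simplest decoders ignore the order of the letters. Call $L$ *commutative* if it is closed under permuting the letters of a word.

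**Proposition 5.1.** *Every commutative morphism-closed language in P is definable. A morphism-closed language in P has a $\Gamma$-decoder whenever $|\Gamma|=1$.*

*Proof.* In both cases, membership of $v\in\Gamma^*$ in $L$ depends only on $\Psi(v)$. Let $C_n$ be the disjunction of the bits $\mathrm{end}(\gamma)$ with $\gamma\in\Psi(L\cap\Gamma^*)$. This is complete, and it is sound because $L$ is morphism-closed. Apply Proposition 4.6 for the first claim. ∎

This proves Theorem 1.2(1). For two letters, we can describe the definable languages without any complexity assumption.

**Theorem 5.2.** *Let $\Sigma=\Gamma=\{\mathsf a,\mathsf b\}$. A language $L$ is definable if and only if it is morphism-closed, it is in P, and there is a set $S\supseteq\Psi(L)$ such that*

- *$S\subseteq\mathbb N^2$ is decidable in polynomial time for inputs in unary, and*
- *$\mathsf a^{ip+jq}\in L$ for all $(p,q)\in S$ and $i,j\in\mathbb N$.*

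*Proof.* Given a terminal-free program for $L$, let $S$ contain the $(p,q)$ for which it accepts $\mathsf a^p\mathsf b^q$ in the free commutative monoid. This is decidable in polynomial time, and the other properties follow from Lemma 2.1.

For the converse, Propositions 4.6 and 5.1 leave us to build a $\Gamma$-decoder. We take the conjunction of two circuits. The first is the disjunction of the bits $\mathrm{end}(\gamma)$ with $\gamma\in S$. The second has registers $T[\gamma]$, where $T[0]$ holds $\varepsilon$. For each $\gamma$ and $a$, it appends $a$ to $T[\gamma]$, guards the result by $\mathrm{edge}(\gamma,a)$, and merges it into $T[\gamma+\Psi(a)]$. It accepts if, for some $\gamma$, the bit $\mathrm{end}(\gamma)$ is true and applying the test for $L$ to $T[\gamma]$ gives true.

Both circuits are complete. If $h$ is injective, then by (1) each nonempty $T[\gamma]$ holds the unique $v$ with $\Psi(v)=\gamma$ whose image is a prefix of $w$. Thus, acceptance by the second circuit implies $w\in h(L)\subseteq L$.

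If $h$ is not injective, then $h(\mathsf a)=z^i$ and $h(\mathsf b)=z^j$ by (K5). Acceptance by the first circuit implies $w=z^{ip+jq}$ for some $(p,q)\in S$. This is an image of $\mathsf a^{ip+jq}\in L$. ∎

Suppose $\mathsf E=\mathsf{NE}$, and let $L\in\mathsf P$ be morphism-closed. Coding pairs as numbers turns $\Psi(L)$ into a unary language in NP. By (K1), we can take $S=\Psi(L)$. Together with Theorem 3.1, this proves Theorem 1.2(2).

## 6. Larger Alphabets

With three or more letters, a morphism can fail to be injective in many more ways. Our goal is the following.

**Theorem 6.1.** *If $\mathsf P=\mathsf{NP}$, then every morphism-closed language in P has a $\Gamma$-decoder for every nonempty $\Gamma\subseteq\Sigma$.*

Section 6.1 shows, unconditionally, that all but polynomially many factorizations of a word reveal a short linear relation between the images of the letters. Section 6.2 builds a decoder that collects such relations. Fewer than $k$ of them can be independent, which bounds the depth of the construction.

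### 6.1. Short Relations

Fix a nonerasing $h\colon\Gamma^*\to\Sigma^*$ and $n\ge2$, and let $\ell=(|h(a)|)_{a\in\Gamma}$. These lengths may be arbitrarily large compared to $n$. None of our constants depends on $h$ or $n$.

Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$. For $z\in\Sigma^*$, let $[\![z]\!]=\sum_iz_iX^i$, which determines $z$. For $v\in\Gamma^*$, define $D(v)\in\mathbb Q(X)^\Gamma$ by

$$D(v)_a=\sum_{v=v'av''}X^{\ell\cdot\Psi(v')}.$$

Then $D(vv')=D(v)+X^{\ell\cdot\Psi(v)}D(v')$. The *value* of $x\in\mathbb Q(X)^\Gamma$ is $\mathrm{val}(x)=\sum_ax_a[\![h(a)]\!]$. This is a nonzero linear form, and $\mathrm{val}(D(v))=[\![h(v)]\!]$.

A *monomial of order $m$* is a term $\pm X^{\ell\cdot\gamma}$ with $\gamma\in\mathbb Z^\Gamma$ and $\|\gamma\|_1\le mn$. An *$m$-scalar* is a sum of at most $m$ such monomials. An *$m$-combination of $u$* is a sum of at most $m$ terms $\mu D(v)$, where $\mu$ is a monomial of order $m$ and $v$ is a factor of $u$ or a letter of $\Gamma$.

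For a subspace $W\subseteq\ker\mathrm{val}$, call $u$ *$(W,c)$-clean* if every $c$-combination of $u$ with value $0$ lies in $W$. Intuitively, $u$ reveals no short relation beyond those in $W$.

**Theorem 6.2.** *There is a constant $c$, depending only on $k$, with the following property. For all $h$ and $n$ as above, the words of length at most $n$ over $\Gamma$ can be coloured with $n^{O(1)}$ colours so that, for every subspace $W\subseteq\ker\mathrm{val}$, any two $(W,c)$-clean words $u,u'$ with the same colour and $h(u)=h(u')$ satisfy $D(u)-D(u')\in W$.*

We prepare the proof with two lemmas on the ways in which images of letters can cover the image of one letter. Fix $e\in\Gamma$ and let $z=h(e)$. Let $\Lambda=\{\ell\cdot\gamma\mid\gamma\in\mathbb Z^\Gamma,\ \|\gamma\|_1\le2n\}$, and note that $|\Lambda|=n^{O(1)}$.

A position $i$ of $z$ is *admissible* if $i$ and $|z|-i$ are in $\Lambda$. It is an *entry* if it is admissible and $z[0,i)$ is a suffix of some $h(a)$. It is an *exit* if it is admissible and $z[i,|z|)$ is a prefix of some $h(a)$. These two notions are mirror images.

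A *progression* is a set $I$ of admissible positions such that the words $z[i,i')$, for $i<i'$ in $I$, are all powers of one word. Summing a geometric series gives $A_I,B_I\in\mathbb Q(X)$ with

$$[\![z[0,i)]\!]=A_I+B_IX^i\qquad\text{for all }i\in I.\tag{2}$$

We shall use the following observation twice.

**(∗)** Let $I$ be a set of entries such that each $z[0,i)$ with $i\in I$ is a suffix of the same $h(a)$ and has a period $\pi\le i$, where $\pi$ is fixed and $z[0,\pi)$ is primitive. Then $I$ is a progression.

Indeed, each $z[i-\pi,i)$ is a rotation of $z[0,\pi)$ and equals the suffix of $h(a)$ of length $\pi$. By (K5), all $i\in I$ are congruent modulo $\pi$. The words between them are therefore powers of this suffix.

The first lemma refines the standard grouping of borders by their periods. Its bound depends on $n$ rather than on $|z|$.

**Lemma 6.3.** *The entries can be covered by progressions $I_1,\dots,I_s$ with $\prod_j(1+|I_j|)=n^{O(1)}$. The same holds for the exits.*

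*Proof.* It suffices to cover, for each fixed $a$, the positive entries $i$ for which $z[0,i)$ is a suffix of $h(a)$. If $i<i'$ are two of these, then $i'-i$ is a period of $z[0,i')$.

Group these entries by the least period of $z[0,i)$, which is nondecreasing in $i$. We obtain consecutive groups $I_1,\dots,I_s$ with periods $\pi_1<\dots<\pi_s$ and maxima $t_1<\dots<t_s$. Each group is a progression by (∗).

We have $2\pi_{j+1}>t_j$. Otherwise, (K5) applied to $z[0,t_j)$ shows that $\pi_j$ divides $\pi_{j+1}$. Then $z[0,\pi_{j+1})$ is a power of $z[0,\pi_j)$, so $z[0,t_{j+1})$ has period $\pi_j$, a contradiction. Hence, consecutive elements $i<i'$ of $\{t_j\}\cup I_{j+1}$ satisfy $2(i'-i)\ge2\pi_{j+1}>t_j$.

Let $\ell'$ be a $10n$-surrogate of $\ell$. The map $\phi(\ell\cdot\gamma)=\ell'\cdot\gamma$, for $\|\gamma\|_1\le2n$, is well-defined on $\Lambda$. It preserves positivity and the inequalities $2(i'-i)>t_j$. Therefore

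$$\phi(t_{j+1})>\phi(t_j)\,(1+|I_{j+1}|/2).$$

As $\phi(t_1)\ge1$ and $\phi(t_s)=n^{O(1)}$, we get $\prod_{j\ge2}(1+|I_j|/2)=n^{O(1)}$. The claim follows from $1+x\le(1+x/2)^2$ and $|I_1|\le|\Lambda|$. The case of exits is symmetric. ∎

A *trace* in $z$ is a sequence $i_0<\dots<i_m$ of admissible positions, with $m\ge0$, such that $i_0$ is an entry, $i_m$ is an exit, and each $z[i_{t-1},i_t)$ is the image of a letter.

**Lemma 6.4.** *There are a set $S$ of at most $2k$ admissible positions and families $\mathcal I,\mathcal J$ of at most $2k$ progressions each, such that every trace either meets $S$, or begins in a member of $\mathcal I$ and ends in a member of $\mathcal J$.*

*Proof.* Let $\pi$ be the least period of $z$, and choose $\theta<\pi$ by (K6).

Suppose first that a trace begins at or before $\theta$, and let $s$ be its last position with $s\le\theta$. Then there is a letter $a$ such that $s+\ell_a>\theta$ and one of $h(a)$ and $z[s,|z|)$ is a prefix of the other. This is the next letter of the trace, or the letter witnessing that $s$ is an exit.

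For each $a$, at most one $s\le\theta$ has this property. Indeed, suppose $s<s'$ both do, and let $\delta=s'-s<\pi$. For $\theta-\delta\le x<\theta$, the letters $z_x$ and $z_{x+\delta}$ both equal $h(a)_{x-s}$ whenever they exist. So $\delta$ is a local period at $\theta$, a contradiction. Hence, all such traces meet a fixed set of at most $k$ positions.

Now suppose that a trace begins at $i>\theta$, where $z[0,i)$ is a suffix of $h(a)$. For fixed $a$, at most one such $i$ is smaller than $\pi$. For if $\theta<i<i'<\pi$, then $i'-i$ is a period of $z[0,i')$, and thus a local period at $\theta$. Those $i$ with $i\ge\pi$ form a progression by (∗). This gives the family $\mathcal I$.

The mirror argument gives $k$ further positions and the family $\mathcal J$. Let $S$ consist of the positions from both arguments. ∎

We can now define the colouring. Write $S_e,\mathcal I_e,\mathcal J_e$ for the objects that Lemma 6.4 gives for the letter $e$. The *boxes* of $e$ are the following products of progressions:

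- $I\times\{s\}$, for $s\in S_e$ and $I$ an entry progression from Lemma 6.3;
- $\{s\}\times J$, for $s\in S_e$ and $J$ an exit progression from Lemma 6.3;
- $I\times J$, for $I\in\mathcal I_e$ and $J\in\mathcal J_e$.

A pair $(i,j)$ with $i\le j$ is *realized* in $u$ if $h(e)[i,j)=h(v)$ for a factor $v$ of $u$. For each letter and each of its boxes, the *colour* of $u$ records a maximal set of realized pairs in the box whose vectors $(1,X^i,X^j)$ are linearly independent over $\mathbb Q(X)$. If there are several such sets, choose any one.

At most three pairs are recorded per box. The number of colours is thus at most $\prod_B(1+|B|)^3$, taken over all boxes of all letters. By Lemmas 6.3 and 6.4, this is $n^{O(1)}$.

*Proof of Theorem 6.2.* Let $u,u'$ be $(W,c)$-clean words of the same colour, where $c\ge24$ is fixed at the end of the proof. We show that $D(p)-D(q)\in W$ for all factors $p$ of $u$ and $q$ of $u'$ with $h(p)=h(q)$.

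Suppose not, and choose a counterexample for which $y=h(p)=h(q)$ is shortest. If $|p|\le1$, then $D(q)-D(p)$ is a $2$-combination of $u'$ with value $0$, and so lies in $W$. Hence $|p|\ge2$.

Call a vector $x$ *$m$-tame* if $\sigma x$ is congruent modulo $W$ to an $m$-combination of $u$, for some nonzero $m$-scalar $\sigma$. This property depends only on $x$ modulo $W$. We use two facts.

- **(T1)** If $x,x'$ are $m$-tame and $\sigma\ne0$ is an $m$-scalar, then $x\pm x'$, $\sigma x$ and $x/\sigma$ are $2m^2$-tame. This follows by clearing denominators.
- **(T2)** A $c$-tame vector with value $0$ lies in $W$. This holds because $u$ is clean and $W\subseteq\ker\mathrm{val}$.

**Step 1: Factors that match a box.** Let $e$ occur in $p$, and let $(i,j)$ lie in a box $I\times J$ of $e$. Suppose $h(v)=h(e)[i,j)$ for a factor $v$ of $u'$. We show that $D(v)$ is $24$-tame.

Let $(i_t,j_t)$ be the pairs that the common colour records for this box. They are realized by factors $v_t$ of $u$ and $v'_t$ of $u'$. By maximality and Cramer's rule,

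$$\sigma\,(1,X^i,X^j)=\sum_t\sigma_t\,(1,X^{i_t},X^{j_t}),$$

where $\sigma\ne0$ and the $\sigma_t$ are determinants of size at most three. Each is a sum of at most six monomials of order $4$. By (2),

$$X^i[\![h(e)[i,j)]\!]=(A_J-A_I)-B_IX^i+B_JX^j,$$

which is the same linear form in $(1,X^i,X^j)$ throughout the box. Therefore

$$\sigma X^iD(v)-\sum_t\sigma_tX^{i_t}D(v'_t)$$

has value $0$. It is a $24$-combination of $u'$, and so lies in $W$. Moreover, $|h(v_t)|\le|h(e)|<|y|$, so minimality gives $D(v'_t)-D(v_t)\in W$. Replacing each $v'_t$ by $v_t$ shows that $D(v)$ is $24$-tame.

**Step 2: Anchors.** A *boundary* of $p$ is a number $s=|h(p')|$ for a prefix $p'$ of $p$. For such a boundary, put $F(s)=D(p')$. Define the boundaries $t$ of $q$ and the vectors $G(t)$ in the same way.

An occurrence of a letter $e$ in $p$ spans a closed interval $[s,s+\ell_e]$ of positions of $y$. If this interval contains boundaries of $q$, then subtracting $s$ from them gives a trace in $h(e)$. Its positions are admissible because the difference of any two boundaries lies in $\Lambda$.

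List the occurrences that have a trace from left to right, with letters $e_1,\dots,e_m$ and starting positions $s_1,\dots,s_m$. They include the first and the last letter of $p$. At most one letter of $q$ lies between consecutive traces.

In the $r$-th trace, choose an *anchor* $i_r$. This is a position in $S_{e_r}$ if the trace has one, and its first position otherwise. The anchor divides the trace into two factors of $q$. By Lemma 6.4, each is empty or matches a pair in a box of $e_r$. By Step 1, both have $24$-tame vectors $D$. Define

$$\Delta_r=X^{-s_r}\bigl(G(s_r+i_r)-F(s_r)\bigr),\qquad\text{so that}\qquad\mathrm{val}(\Delta_r)=[\![h(e_r)[0,i_r)]\!].$$

Between consecutive anchors, $q$ consists of two such factors and at most one letter. The part of $p$ between $s_r$ and $s_{r+1}$ is a factor of $u$. By (T1), the vectors

$$\Delta_1,\qquad\Delta_{r+1}-X^{s_r-s_{r+1}}\Delta_r,\qquad D(q)-D(p)-X^{s_m}\Delta_m\tag{3}$$

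are therefore all $b$-tame, for an absolute constant $b$.

**Step 3: Bounding the growth.** Applying (3) repeatedly would give a bound that grows with $r$. We show that the bound needs to grow only a constant number of times.

Assign each index $r$ to a *class* $(e_r,I)$ with $i_r\in I$, where $I$ is a singleton from $S_{e_r}$ or a member of $\mathcal I_{e_r}$. There are at most $4k^2$ classes. By (2), within a class we have $\mathrm{val}(\Delta_r)=A_I+B_IX^{i_r}$.

Call $r$ *new* if the earlier indices of its class have fewer than two distinct anchors and none of them has the anchor $i_r$. At most $8k^2$ indices are new.

If $r$ is not new, we can form a vector $\Delta_r^*$ with the same value as $\Delta_r$ from earlier new indices of its class. If one of them, say $r'$, has the anchor $i_r$, take $\Delta_r^*=\Delta_{r'}$. Otherwise, there are two of them, $r'$ and $r''$, with distinct anchors, and we interpolate:

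$$\Delta_r^*=\frac{(X^{i_r}-X^{i_{r''}})\,\Delta_{r'}+(X^{i_{r'}}-X^{i_r})\,\Delta_{r''}}{X^{i_{r'}}-X^{i_{r''}}}.$$

By (T1) and (3), there is a fixed increasing function $\tau$ with $\tau(M)\ge M$ and $\Delta_1$ being $\tau(1)$-tame, such that each of the following steps takes $M$-tame vectors to a $\tau(M)$-tame vector:

- passing from $\Delta_r$ to $\Delta_{r+1}$, or from $\Delta_m$ to $D(q)-D(p)$;
- forming $\Delta^*_r$;
- subtracting two vectors.

Let $M_j=\tau^j(1)$ and $c=\max(24,M_{16k^2+2})$. We claim that if $\nu$ of the indices up to $r$ are new, then $\Delta_1,\dots,\Delta_r$ are $M_{2\nu}$-tame, and those with a new index are $M_{2\nu-1}$-tame.

This holds for $r=1$. If it holds for $r$, then $\Delta_{r+1}$ is $M_{2\nu+1}$-tame, which suffices when $r+1$ is new. Otherwise, $\Delta^*_{r+1}$ is $M_{2\nu}$-tame, and $\Delta_{r+1}-\Delta^*_{r+1}$ is $M_{2\nu+2}$-tame with value $0$. By (T2), this difference lies in $W$. Thus $\Delta_{r+1}$ is also $M_{2\nu}$-tame, which proves the claim.

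It follows that $D(q)-D(p)$ is $c$-tame. Its value is $0$, so it lies in $W$ by (T2). This contradicts the choice of $p$ and $q$. ∎

### 6.2. The Decoder

The circuit does not know $\ell$, so we first replace it by a small vector. A *formal combination* is the list of signs, vectors $\gamma$ and words that specifies a $c$-combination, with $c$ from Theorem 6.2. It can be interpreted using any length vector. A word of length at most $n$ has $n^{O(1)}$ formal combinations, which can be listed in polynomial time.

Let $N=2k(c+1)n$, and let $\ell'$ be an $N$-surrogate of $\ell$. Its entries are positive and bounded by $n^{O(1)}$. Consider a matrix whose rows are formal combinations or vectors $D(v)-D(v')$ with $|v|,|v'|\le n$. Each minor is a signed sum of terms $X^{\ell\cdot\gamma}$ with $\|\gamma\|_1\le N/2$. Whether it vanishes depends only on which of these exponents coincide. Hence, **such vectors have the same linear dependencies under $\ell$ and $\ell'$**, in the sense that the same subsets are dependent.

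For a list $B$ of formal combinations, write $v\equiv_Bv'$ if $\Psi(v)=\Psi(v')$ and $D(v)-D(v')$ is in the span of $B$. Given $\ell'$, this is decidable in polynomial time. Moreover, $v\equiv_Bv'$ implies $va\equiv_Bv'a$. Let $\mathrm{can}_B(v)$ be the lexicographically least word that is equivalent to $v$.

*Proof of Theorem 6.1.* Since $\mathsf P=\mathsf{NP}$, we can compute $\mathrm{can}_B(v)$ in polynomial time. We can also decide in polynomial time whether $v$ is equivalent to a word of $L\cap\Gamma^*$. These are the only uses of the assumption. Let $\mathrm{code}(v)$ be $v$ read as a number in base $k+1$.

**Construction.** Fix a positive vector $\ell'$ within the bound of (K4). For $0\le d\le k$, we define a circuit $\mathrm{Test}_d(B)$ that reads the parse graph and a register $B$ for a list of at most $k-d$ formal combinations.

Let $\mathrm{Test}_0(B)$ be true. Let $\mathrm{Test}_{d+1}(B)$ be the conjunction of the following circuits over all moduli $1\le\rho\le\rho_{\max}$, where $\rho_{\max}=n^{O(1)}$ is chosen below.

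The circuit for $\rho$ has registers $T[\gamma,\eta]$ for $\|\gamma\|_1\le n$ and $0\le\eta<\rho$. The register $T[0,0]$ holds $\varepsilon$, and the other $T[0,\eta]$ are empty. For each $\gamma$ with $\|\gamma\|_1<n$, each $\eta$ and each $a\in\Gamma$, it does the following.

1. Append $a$ to $T[\gamma,\eta]$ and guard by $\mathrm{edge}(\gamma,a)$, obtaining a register $U$.
2. For every formal combination $x$ of the word in $U$, compute the gate
$$[x\in\mathrm{span}\,B]\ \vee\ \mathrm{Test}_d(B,x),$$
where $(B,x)$ is the list extended by $x$. Guard $U$ by the conjunction of these gates. We pad the list of combinations with repetitions so that its length is fixed.
3. Apply $\mathrm{can}_B$. For each $\eta'$, merge the result into $T[\gamma+\Psi(a),\eta']$, guarded by the test that its code is $\eta'$ modulo $\rho$.

This circuit accepts if, for some $\gamma$ and $\eta$, the bit $\mathrm{end}(\gamma)$ is true and the word in $T[\gamma,\eta]$ is equivalent to a word of $L\cap\Gamma^*$.

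Finally, $C_n$ is the conjunction over all $\ell'$ of $\mathrm{Test}_k$ on the empty list. The recursion has depth $k$ and polynomially many calls at each level. Thus $C_n$ is constructible in polynomial time.

**Completeness.** Consider $G_n(\mathrm{id},v)$ with $v\in L\cap\Gamma^*$ and $|v|\le n$. We show by induction on $d$ that $\mathrm{Test}_d(B)$ is true for every $\ell'$ whenever $B$ holds a list.

By the induction hypothesis, Step 2 lets every stored word pass. So for each prefix $v'$ of $v$, exactly one register $T[\Psi(v'),\eta]$ is nonempty, and it holds $\mathrm{can}_B(v')$. All other registers are empty. The register for $v$ causes acceptance.

**Soundness.** Consider $G_n(h,w)$ with $w\notin L$, and let $\ell'$ be an $N$-surrogate of the length vector $\ell$ of $h$. We interpret all vectors using $\ell$, which agrees with the tests in the circuit. We prove the following by induction on $d$:

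> If $B$ holds a list whose span $W$ satisfies $W\subseteq\ker\mathrm{val}$ and $\dim W\ge k-d$, then $\mathrm{Test}_d(B)$ is false.

For $d=0$, this is vacuous, because $\ker\mathrm{val}$ has dimension $k-1$. Now let $\dim W\ge k-d-1$. Since $W\subseteq\ker\mathrm{val}$, equivalent words have the same image under $h$. Let $Z_0=\{\varepsilon\}$, and for $0<\|\gamma\|_1\le n$ let

$$Z_\gamma=\{\mathrm{can}_B(v)\mid v\text{ is }(W,c)\text{-clean},\ \Psi(v)=\gamma,\ h(v)\text{ is a prefix of }w\}.$$

For fixed $\gamma$, all these $v$ have the same image. By Theorem 6.2, those with the same colour are equivalent, so $|Z_\gamma|=n^{O(1)}$.

The product of the differences of codes of distinct words from the same $Z_\gamma$, over all $\gamma$, is nonzero and has $n^{O(1)}$ bits. Some prime $\rho=n^{O(1)}$ therefore does not divide it. This bound depends only on $n$ and $k$, and we take it as $\rho_{\max}$. Consider the circuit for this $\rho$.

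We claim that each $T[\gamma,\eta]$ is empty or holds the unique word of $Z_\gamma$ with code $\eta$ modulo $\rho$. We use induction on $\|\gamma\|_1$. If a register $U$ from Step 1 is nonempty, it holds a word $va$ whose image is a prefix of $w$, by (1).

If $va$ is not clean, it has a combination $x\in\ker\mathrm{val}$ outside $W$. The span of $(B,x)$ is contained in $\ker\mathrm{val}$ and has dimension at least $k-d$. By the hypothesis on $d$, the gate for $x$ in Step 2 is false. So only clean words reach Step 3, and their canonical forms lie in $Z_{\gamma+\Psi(a)}$. By the choice of $\rho$, different words are never merged. This proves the claim.

If this circuit accepted, then (1) would give a stored word $v$ with $h(v)=w$ and $v\equiv_Bv'$ for some $v'\in L$. Then $w=h(v')\in L$, a contradiction. Hence $\mathrm{Test}_{d+1}(B)$ is false.

Taking $d=k$ and the empty list shows that $C_n$ rejects $G_n(h,w)$. ∎

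Theorem 6.1, Proposition 4.6 and Theorem 3.1 prove Theorem 1.2(3). The statement about LOGSPACE follows as well, since Theorem 3.1 assumes definability only for that class.

## 7. Conclusions and Future Work

We have determined, for each fixed finite alphabet, when terminal-free FC-Datalog captures the morphism-closed languages in P. It always does over one letter. Over two letters the statement is equivalent to $\mathsf E=\mathsf{NE}$, and over larger alphabets it is equivalent to $\mathsf P=\mathsf{NP}$. Neither counting nor detecting ambiguity is an obstacle in itself. The complexity assumptions enter only when a program has to search among the different factorizations of its input.

Our programs use nonlinear recursion, both to compare letter counts and to evaluate circuits. It would be natural to determine when terminal-free *linear* FC-Datalog captures the morphism-closed languages in NLOGSPACE. Another direction is to extend the unconditional characterization of Theorem 5.2 to larger alphabets.
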